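# Checking trial generalizability by varying the calibration objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration weighting generalizes a randomized trial by matching covariate moments of a target population, using weights that minimize a convex objective. We ask what follows when the estimate does not depend on the objective. The limits of the estimator, taken over all objectives, form the sharp identified set under a single-index sampling score with an unknown monotone link. Under a rank condition, agreement among the objectives in an arbitrarily small neighborhood of entropy forces the conditional average treatment effect to be linear in the calibration terms. The estimator is then consistent whatever the sampling score. The rank condition holds for every power sieve and generic covariate distributions. For mean calibration of independent covariates we give a necessary and sufficient condition. Approximate agreement is far weaker. With two or more covariates, an $\alpha$-smooth effect and a $\beta$-smooth sampling score, agreement within $\varepsilon$ leaves a worst-case bias of exact order $\{\log(1/\varepsilon)\}^{-(\alpha+\beta)}$.

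## 1 Introduction

The participants in a randomized controlled trial (RCT) often differ from the patients to whom its conclusions are applied. An observational study (OS) of those patients can be used to correct for the difference. Lee et al. (2023) do so by calibration weighting (CW): they choose the trial weights of maximum entropy that reproduce the OS means of a vector $g(X)$ of covariate functions. Their estimator of the average treatment effect (ATE) is consistent if either the conditional average treatment effect (CATE) or the log sampling score is linear in $g(X)$.

Entropy is one of many possible objectives (Deville and Särndal, 1992; Hainmueller, 2012; Zubizarreta, 2015). Lee et al. list several others and report that the choice mattered little in their simulations. Such agreement is reassuring, and it is what a linear CATE would produce. We ask the converse question. If the objectives agree, must they be right? If they nearly agree, how wrong can they be?

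We first show that the range of CW limits is an identified set (Theorem 1). We then prove that, under a rank condition, the range collapses to a point only when the CATE is linear (Theorem 2). The condition is generic, and for independent covariates we find all the exceptions (Theorem 3). Finally, we determine the order of the bias that approximate agreement can conceal (Theorem 4). Roughly, each further digit of agreement is worth a fixed number of additional degrees in a power sieve, and in general no more.

The argument is tomographic. Each objective gives weights that depend on one linear index of $g(X)$, so it sees one projection of the CATE. Changing the objective tilts the index slightly. The projections are therefore available only over a narrow range of angles, and each is seen only up to an unknown linear term that may change with the angle. The main step is to show that this term cannot in fact change.

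## 2 Basic Setup

### 2.1 Notation: two data sources

Let $X\in[0,1]^p$ be the covariates, $A$ the binary treatment, $Y$ the outcome and $\delta$ the indicator of trial participation. Write $\tau(X)$ for the CATE, $\pi_\delta(X)$ for the sampling score and $\tau_0$ for the target ATE. Let $P$ and $Q$ be the distributions of $X$ in the trial and in the target population. The expectation $E$ and the $L_2$ norm $\|\cdot\|$ refer to the trial. Put $r=dQ/dP\propto1/\pi_\delta$.

### 2.2 Assumptions

**Assumption 1 (Identification).** (i) $Y=Y(A)$, and treatment is randomized with known probability $\pi_A\in(0,1)$. (ii) The CATE is the same in both populations, and $\pi_\delta>0$. (iii) The RCT and the OS are independent i.i.d. samples of sizes $n$ and $m$, and the OS is drawn from $Q$.

With $Z=AY/\pi_A-(1-A)Y/(1-\pi_A)$, we have $E(Z\mid X)=\tau(X)$ and $\tau_0=E(r\tau)$.

**Assumption 2 (Covariates and calibration terms).** (i) $P$ has a density $f$ on $[0,1]^p$ that is bounded above and away from zero, and $r,\tau\in L_2(P)$. (ii) The components $g_1,\dots,g_K$ of $g$ are polynomials of degree at most $d_g$ that include $X_1,\dots,X_p$, and $1,g_1,\dots,g_K$ are linearly independent. (iii) The target mean $\mu=E_Q\,g$ differs from $Eg$.

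Part (i) corresponds to Condition S1 of Lee et al., and part (ii) covers their power sieves, including $g(X)=X$. We call $\tau$ *linear* if it lies in the span of $1,g_1,\dots,g_K$.

### 2.3 Existing estimation methods

An *objective* is a function $\varphi\in C^2(0,\infty)$ with $\varphi''>0$, $\varphi'(0+)=-\infty$ and $\varphi'(\infty)=\infty$. Its *link* is $\rho=(\varphi')^{-1}$. The links form the convex set $\mathcal R$ of $C^1$ bijections $\mathbb R\to(0,\infty)$ with positive derivative. Entropy corresponds to $\rho=\exp$.

The CW estimator is $\hat\tau_\rho=\sum_iq_iZ_i$, where $q$ minimizes $\sum_i\varphi(nq_i)$ subject to $\sum_iq_i=1$ and $\sum_iq_ig(X_i)=\tilde g$. Here $\tilde g$ is the OS mean of $g$.

For the population version, put $G=g(X)-\mu$ and $\bar G=(1,G^\top)^\top$. By Lemma S1 of the supplementary material, the equation
$$E\{\rho(\lambda^\top\bar G)\bar G\}=(1,0,\dots,0)^\top \tag{1}$$
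has a unique solution $\lambda_\rho=(\lambda_0,z^\top)^\top$. We call $\lambda_\rho$ the *multiplier* and $z$ the *slope*. Define
$$w_\rho=\rho(\lambda_\rho^\top\bar G),\qquad \theta_\rho=\theta_\rho(\tau)=E(w_\rho\tau).$$
Only the values of $\rho$ on the range of the index matter. The quadratic and other common objectives are therefore covered whenever their population weights stay positive and in the interior of their domain.

## 3 The Range of Calibration Estimators

For $0<\kappa<1$, define a neighborhood of entropy by
$$\mathcal R_\kappa=\{\rho\in\mathcal R:\ |e^{-t}\rho'(t)-1|\le\kappa\text{ for all }t\}.$$
The *spread* of the CW limits is
$$D(\tau)=\sup_{\rho_1,\rho_2\in\mathcal R}|\theta_{\rho_1}-\theta_{\rho_2}|.$$
Let $D_\kappa(\tau)\le D(\tau)$ be the same supremum over $\mathcal R_\kappa$. All proofs are in the supplementary material.

**Theorem 1 (Sharp identified set).** *Let Assumptions 1 and 2 hold, and suppose that only the trial distribution and $\mu$ are known. Consider the model $\pi_\delta=F(\eta^\top g)$, where $\eta$ is unknown and $F$ is an unknown positive $C^1$ function with nonvanishing derivative on the range of $\eta^\top g$. The values of $\tau_0$ compatible with this model are exactly $\{\theta_\rho:\rho\in\mathcal R\}$, an interval of length $D(\tau)$.*

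Thus, under a single-index sampling score, agreement within $\varepsilon$ bounds the bias by $\varepsilon$. The local spread can also be estimated at the usual rate.

**Proposition 1 (Uniform convergence).** *Let Assumptions 1 and 2 hold and $|Z|\le B$. With probability tending to one, $\hat\tau_\rho$ exists for every $\rho\in\mathcal R_\kappa$, and*
$$\sup_{\rho\in\mathcal R_\kappa}|\hat\tau_\rho-\theta_\rho|=O_p(n^{-1/2}+m^{-1/2}).$$
*This holds uniformly over outcome distributions and over targets with mean $\mu$.*

From now on we make no modeling assumption on the sampling score.

## 4 What Agreement Implies

### 4.1 Exact agreement

For $z\in\mathbb C^K$, let $\mathcal A(z)$ be the matrix with $K$ rows and the columns
$$a_k(z)=E\{G\,(z^\top G)^k\},\qquad k=0,1,2,\dots.$$
For real $z$, a left null vector of $\mathcal A(z)$ is a vector $N$ with $E(N^\top G\mid z^\top G)=0$. Such a combination of calibration terms is balanced by every weighting based on the index $z^\top G$. The next assumption says that this happens for few indices.

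**Assumption 3 (Rank condition).** For $\nu=0,\dots,K-1$, the algebraic set $\{z\in\mathbb C^K:\operatorname{rank}\mathcal A(z)\le\nu\}$ has dimension less than $\nu$. The empty set has dimension $-1$.

The condition involves only $P$, $g$ and $\mu$. Let $\Pi_k$ be the $L_2(P)$ projection onto polynomials in $X$ of degree at most $k$.

**Theorem 2 (Agreement forces linearity).** *Let Assumptions 1–3 hold and $0<\kappa<1$.*

*(i) $D_\kappa(\tau)=0$ if and only if $\tau$ is linear. In that case $\theta_\rho=\tau_0$ for every objective and every sampling score.*

*(ii) There is a constant $C=C(P,g,\mu,\kappa)$ such that, for every $k\ge d_g$,*
$$|\theta_{\exp}-\tau_0|\le C^kD_\kappa(\tau)\,\|r\|+\|r-\Pi_kr\|\,\|\tau-\Pi_k\tau\|. \tag{2}$$

The last term in (2) is the usual product bound for the bias after calibrating on all polynomials of degree $k$. Agreement within $\varepsilon$ therefore protects about as well as a power sieve of degree proportional to $\log(1/\varepsilon)$.

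Theorems 1 and 2 together give a converse to double robustness. Under Assumption 3, if the link is unknown and the target is described only by $\mu$, then $\tau_0$ is point identified only for a linear CATE.

### 4.2 When the rank condition holds

For $g(X)=X$, let $\Lambda_j(s)=\log Ee^{s(X_j-\mu_j)}$. We call $X_j$ *shifted* if $EX_j\ne\mu_j$. We call two distinct covariates $X_i$ and $X_j$ *twins* if, for some real $c\ne0$ and $t>0$,
$$\Lambda_i(cs)=t\,\Lambda_j(s)\quad\text{for all real }s. \tag{3}$$
For example, two identically distributed covariates with the same target mean are twins.

**Theorem 3 (Genericity and exceptions).** *Let Assumptions 1 and 2 hold.*

*(i) There is a nonzero polynomial in the moments of $P$ of order at most $2Kd_g$, depending only on $g$, such that wherever it does not vanish, Assumption 3 holds for every $\mu\ne Eg$.*

*(ii) If $g(X)=X$ and the covariates are independent under $P$, the following are equivalent:*

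- *(a) Assumption 3 holds;*
- *(b) $D(\tau)=0$ only for linear $\tau$;*
- *(c) every covariate is shifted and no two are twins.*

*When (c) fails, there are a quadratic CATE and a smooth positive sampling score for which all objectives have the same, incorrect limit.*

Adding small polynomials to $f$ moves its moments over a neighborhood. The exceptional distributions in (i) are therefore nowhere dense.

Any two shifted normal covariates satisfy (3). The simulations of Lee et al. use independent normal covariates, a family that loglinear selection preserves. Unbounded covariates fall outside Assumption 2, but that design is of the exceptional type.

### 4.3 Approximate agreement

Let $H^\alpha(B)$ be the Hölder ball of order $\alpha>0$ and radius $B$. Fix $P$, $g$ and $\mu$. Define $\omega_\kappa(\varepsilon)$ as the supremum of $|\theta_{\exp}(\tau)-E(r\tau)|$ over
$$\tau\in H^\alpha(B),\quad r\in H^\beta(B),\quad r\ge1/B,\quad Er=1,\quad E(rg)=\mu,\quad D_\kappa(\tau)\le\varepsilon.$$
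Define $\omega(\varepsilon)\le\omega_\kappa(\varepsilon)$ in the same way with $D$ in place of $D_\kappa$. We take $B$ large enough that $w_{\exp}\in H^\beta(B/2)$ and $w_{\exp}\ge2/B$.

**Theorem 4 (Sharp modulus).** *Let Assumptions 1 and 2 hold. The following bounds hold for small $\varepsilon$, with positive constants independent of $\varepsilon$.*

*(i) Under Assumption 3, $\omega_\kappa(\varepsilon)\le C\{\log(1/\varepsilon)\}^{-(\alpha+\beta)}$ for every $\kappa\in(0,1)$.*

*(ii) Suppose that $p\ge2$ and $f$ is $\alpha$-Hölder on some open ball. Then $\omega_\kappa(\varepsilon)\ge c\{\log(1/\varepsilon)\}^{-(\alpha+\beta)}$ for all sufficiently small $\kappa$. If $g(X)=X$, the same lower bound holds for $\omega(\varepsilon)$.*

Take $\varepsilon=1/n$ and $m\ge n$, and apply Proposition 1. There are then smooth configurations in which all the estimates $\hat\tau_\rho$, $\rho\in\mathcal R_\kappa$, agree to $O_p(n^{-1/2})$, as they would under a linear CATE. Yet each is biased by an amount of order $(\log n)^{-(\alpha+\beta)}$.

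More smoothness improves the guarantee. If $\tau$ or $r$ is analytic near the cube, its approximation error decays geometrically, and (2) bounds the bias by a positive power of $\varepsilon$.

### 4.4 Related works

Deville and Särndal (1992) showed that smooth objectives are asymptotically equivalent in the absence of selection bias. Chan et al. (2016) obtained equivalence when the sieve grows. We keep the sieve fixed, allow selection bias, and study what equivalence implies.

The correspondence between objectives and selection models is well known (Haziza and Lesage, 2016; Zhao and Percival, 2017; Zhao, 2019), and Theorem 1 is a direct consequence of it. When only target summaries are available, Sheng et al. (2026) identify the effect under a parametric selection model. The preprint arXiv:2612.47287 bounds it under a floor on the effective sample size. Theorems 1 and 2 settle point identification for a nonparametric link.

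Comparing estimators is an established specification check (Robins and Rotnitzky, 2001). The closest result that we know is that of Buja et al. (2019), who characterize correct specification by invariance under *all* reweightings of the covariates. An objective supplies only a monotone function of one index, and the calibration equations choose that index. Theorem 2 shows that this much smaller family generically suffices, and Theorem 3 shows that it does not always. The twin exception is related to the link-free index directions of Li and Duan (1989), and to the classical characterization of (3) by a constant regression (Kagan et al., 1973).

Uniqueness from an open set of projections, and its severe ill-conditioning, are familiar from limited-angle tomography (Natterer, 1986) and ridge approximation (Lin and Pinkus, 1993). We borrow the moment argument and the oscillating counterexamples from that literature. What is new here is the proof that the attainable slopes contain an open set, and the removal of the unknown linear term attached to each slope.

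## 5 A Worked Example

After rescaling, let $P$ be uniform on $[-1,1]^2$ and $g(X)=X$. Take
$$\tau(x)=x_1^2-x_2^2,\qquad r(x)=1+ax_1+bx_2+\gamma(x_1^2-x_2^2),$$
with $a,b>0$ and $a+b+|\gamma|<1$. Then $\mu=(a/3,b/3)$ and $\tau_0=8\gamma/45$.

If $a=b$, the covariates are twins. Every objective gives weights that are symmetric in $x_1$ and $x_2$, so every CW limit is zero, whatever the value of $\gamma$.

If $a\ne b$, the second and fourth cumulants show that the covariates are not twins, so the objectives must disagree. The quadratic objective gives the weights $1+ax_1+bx_2$ and the limit zero. The entropy slope solves $\coth z_j-1/z_j=\mu_j$, and
$$\theta_{\exp}=2\mu_2/z_2-2\mu_1/z_1=\tfrac2{45}(a^2-b^2)+O(a^4+b^4).$$
The disagreement reveals that the CATE is nonlinear. Its size does not involve $\gamma$, on which the bias depends.

## 6 Discussion

Exact agreement among objectives generically validates the CW estimator without any model for trial participation. Agreement up to sampling error gives a useful guarantee under a single-index sampling score, but only a logarithmic one under smoothness alone. When individual OS records are available, enlarging $g$ is a more informative check than changing the objective.

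Three limitations remain. We have shown Assumption 3 to be necessary only for mean calibration of independent covariates. The constant in (2) is not explicit. For sieves beyond $g(X)=X$, the lower bound in Theorem 4 covers only objectives near entropy.

---

# Supplementary Material

Section S1 proves the results of Section 3. Sections S2–S4 prove Theorems 2–4. The constants $c,C>0$ may change from line to line. They depend only on $P,g,\mu,\kappa$ and, where these appear, $\alpha,\beta,B$.

## S1 The Range of Calibration Estimators

**Lemma S1.** *For every $\rho\in\mathcal R$, equation (1) has a unique solution. The same holds if $G$ is replaced by linearly independent linear combinations of its components. The multipliers are bounded over $\mathcal R_\kappa$, and they converge uniformly to $\lambda_{\exp}$ as $\kappa\to0$.*

*Proof.* Let $\Psi'=\rho$. Equation (1) is the stationarity condition of the strictly convex function $L_\rho(\lambda)=E\Psi(\lambda^\top\bar G)-\lambda_0$. Consider its slope at infinity in a direction $\lambda\ne0$. If $P(\lambda^\top\bar G>0)>0$, the slope is infinite. Otherwise it equals $-\lambda_0=-E_Q(\lambda^\top\bar G)$, which is positive because $\lambda^\top\bar G$ is a nonzero, nonpositive polynomial. Hence $L_\rho$ is coercive and has a unique minimizer. The same argument applies to linear combinations.

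For $\rho\in\mathcal R_\kappa$, take $\Psi(t)=\int_{-\infty}^t\rho$. Then $\Psi$, $\rho$ and $\rho'$ all lie between $(1-\kappa)e^t$ and $(1+\kappa)e^t$. Thus
$$(1-\kappa)Ee^{\lambda_\rho^\top\bar G}-(\lambda_\rho)_0\le L_\rho(0)\le2.$$
The left side is a coercive function of $\lambda_\rho$, which gives boundedness. On bounded sets the functions $L_\rho$ are uniformly strongly convex, and $\nabla L_\rho(\lambda_{\exp})=O(\kappa)$. This proves the last claim. ∎

### S1.1 Proof of Theorem 1

Suppose $\pi_\delta=F(\eta^\top g)$. By Assumption 2(iii), $\eta\ne0$. After changing the sign of $\eta$ if necessary, $r$ is a positive $C^1$ function of $\eta^\top G$ with positive derivative on a compact interval. Extend this function by exponentials on both sides to obtain a link $\rho$. Since $Er=1$ and $E(rG)=0$, uniqueness in (1) gives $r=w_\rho$. Hence $\tau_0=\theta_\rho$.

Conversely, given $\rho$, set $dQ=w_\rho\,dP$ and $\pi_\delta=(\min w_\rho)/w_\rho$, and keep the conditional outcome distributions. This population belongs to the model, reproduces the trial distribution and $\mu$, and has ATE $\theta_\rho$.

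By the implicit function theorem, $\theta_\rho$ is continuous along line segments in the convex set $\mathcal R$. Its range is therefore an interval. ∎

### S1.2 Proof of Proposition 1

Let $\mathcal B$ be a closed ball that contains the unit ball around every $\lambda_\rho$, $\rho\in\mathcal R_\kappa$. For $\lambda\in\mathcal B$ we have $|\lambda^\top\bar G|\le T$ for a constant $T$, and
$$\rho(\lambda^\top\bar G)=\rho(-T)+\int_{-T}^T1(\lambda^\top\bar G>t)\,d\rho(t),\qquad \rho(T)\le2e^T.$$
Half-spaces form a VC class. With $P_n$ denoting the trial average, it follows that
$$\zeta:=\sup_{\rho\in\mathcal R_\kappa,\,\lambda\in\mathcal B}\big|(P_n-E)\{\rho(\lambda^\top\bar G)(\bar G^\top,Z)\}\big|+|\tilde g-\mu|$$
has expectation at most $C(n^{-1/2}+m^{-1/2})$.

The sample weights are $nq_i=\rho(\hat\lambda^\top\bar G_i)$, where $\hat\lambda$ is a stationary point of the convex function $P_n\Psi(\lambda^\top\bar G)-\lambda_0-z^\top(\tilde g-\mu)$. On $\mathcal B$, the gradient of this function is within $\zeta$ of $\nabla L_\rho$. Also, $(\lambda-\lambda_\rho)^\top\nabla L_\rho(\lambda)\ge c|\lambda-\lambda_\rho|^2$ there.

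When $2\zeta/c\le1$, the sample gradient therefore points outward on the sphere of radius $2\zeta/c$ around $\lambda_\rho$. So $\hat\lambda$ exists inside that sphere, and $|\hat\tau_\rho-\theta_\rho|\le C\zeta$. ∎

## S2 Proof of Theorem 2

### S2.1 The attainable slopes contain an open set

**Lemma S2.** *Under Assumption 3, there is an open ball $U\subset\mathbb R^K$ such that every $z\in U$ is the slope of some link $\rho_z\in\mathcal R_{\kappa/2}$.*

*Proof.* Let $\mathcal O$ be the set of links with $\sup_t|e^{-t}\rho'(t)-1|<\kappa/2$. Choose $\rho^*\in\mathcal O$ whose slope $z^*$ maximizes the rank of $\mathcal A$. Write $\nu$ for this rank and $\lambda^*$ for the multiplier.

We first show that the vectors $E\{\bar G(z^{*\top}G)^k\}$, $k\ge0$, span a space of dimension $\nu+1$. Suppose that $N_0+N^\top G$ is orthogonal to every power of $z^{*\top}G$. By the Weierstrass theorem it is orthogonal to $w_{\rho^*}$, so (1) gives $N_0=0$. The annihilator of the span is thus the left null space of $\mathcal A(z^*)$, which has dimension $K-\nu$. This proves the claim.

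Choose exponents $k_0,\dots,k_\nu$ that give independent vectors. Let $h_j\in C_c^\infty(\mathbb R)$ equal $(t-\lambda_0^*)^{k_j}$ on the range of $\lambda^{*\top}\bar G$. For small $u\in\mathbb R^{\nu+1}$, the link $\rho^*+\sum_ju_jh_j$ lies in $\mathcal O$. By the implicit function theorem, its multiplier is a $C^1$ function of $u$, with partial derivatives at zero equal to
$$-\big[E\{(\rho^*)'(\lambda^{*\top}\bar G)\bar G\bar G^\top\}\big]^{-1}E\{\bar G(z^{*\top}G)^{k_j}\}.$$
This derivative has rank $\nu+1$, so the derivative of the slope has rank at least $\nu$.

The slopes of links in $\mathcal O$ therefore include a $\nu$-dimensional $C^1$ manifold. By maximality, $\operatorname{rank}\mathcal A\le\nu$ on this manifold. The real points of a complex algebraic set of dimension less than $\nu$ cannot contain such a manifold. Assumption 3 then forces $\nu=K$, and the manifold is an open set. ∎

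### S2.2 Agreement controls all moments

**Lemma S3.** *Under Assumption 3, every $\tau\in L_2(P)$ can be written as $\tau=\ell+e$, where $\ell$ is linear, $\theta_{\exp}(e)=0$, and*
$$|E(e\,G^\sigma)|\le C^{|\sigma|+1}D_\kappa(\tau)\quad\text{for every multi-index }\sigma.$$

*Proof.* Put $\varepsilon=D_\kappa(\tau)$. After subtracting a constant, we may assume $\theta_{\exp}(\tau)=0$. Then $|\theta_\rho|\le\varepsilon$ on $\mathcal R_\kappa$.

*Step 1: perturbations that keep the slope.* Let $z\in U$, and let $h$ be a polynomial with $E\{h(z^\top G)G\}=0$. We claim that
$$|E\{h(z^\top G)\tau\}|\le C\varepsilon\|h\|_{C^1}, \tag{S1}$$
where the norm is taken on a fixed, sufficiently large interval.

Let $\lambda=(\lambda_0,z^\top)^\top$ be the multiplier of $\rho_z$, and put $\bar h=Eh(z^\top G)$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on the ranges of all the indices $\lambda_\rho^\top\bar G$, $\rho\in\mathcal R_\kappa$. Define
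$$\tilde h(t)=\chi(t)\{h(t-\lambda_0)-\bar h\rho_z(t)\}.$$
Then $E\{\tilde h(\lambda^\top\bar G)\bar G\}=0$. For $s=c/\|h\|_{C^1}$, the link $\rho_z+s\tilde h$ lies in $\mathcal R_\kappa$ and has the same multiplier $\lambda$. Comparing the two links gives
$$s\,|E\{h(z^\top G)\tau\}-\bar h\theta_{\rho_z}|\le\varepsilon,$$
which implies (S1).

*Step 2: determinants.* Put $b_k(z)=E\{\tau(z^\top G)^k\}$. Both $b_k$ and the entries of $a_k$ are homogeneous polynomials of degree $k$. For a finite set $I$ of nonnegative integers, let $\Sigma I$ be the sum of its elements.

If $J$ has $K$ elements, let $M_J(z)$ be the determinant with columns $a_k(z)$, $k\in J$. If $I$ has $K+1$ elements, let $\mathcal D_I(z)$ be the determinant with columns $(a_k(z)^\top,b_k(z))^\top$, $k\in I$. Expansion along the last row gives
$$\mathcal D_I(z)=E\{h(z^\top G)\tau\},\qquad h(t)=\sum_{k\in I}\pm M_{I\setminus\{k\}}(z)\,t^k.$$
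Replacing $\tau$ by a component of $G$ repeats a row, so $E\{h(z^\top G)G\}=0$. Since $G$ is bounded, $\|h\|_{C^1}\le C^{\Sigma I+1}$ for $z\in U$. By (S1),
$$|\mathcal D_I(z)|\le C^{\Sigma I+1}\varepsilon\qquad(z\in U). \tag{S2}$$

*Step 3: the linear term does not depend on the slope.* By Hilbert's basis theorem, there is $d\ge K$ such that the minors $M_J$, $J\subset\{0,\dots,d\}$, have the common zero set $\{\operatorname{rank}\mathcal A<K\}$. By Assumption 3, this set has dimension at most $K-2$. The minors are therefore not all zero, and they have no nonconstant common factor.

Consider the finite-dimensional space of tuples $(b_0,\dots,b_d)$ of real homogeneous polynomials of degrees $0,\dots,d$. On it, consider the linear map
$$(b_0,\dots,b_d)\mapsto(\mathcal D_I|_U)_{I\subset\{0,\dots,d\}}.$$
We claim that its kernel consists exactly of the tuples $(\gamma^\top a_k)_{k\le d}$ with constant $\gamma\in\mathbb R^K$. These tuples clearly belong to it.

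For a tuple in the kernel, every $\mathcal D_I$ vanishes identically, because $U$ is open. Hence $b_k=\gamma(z)^\top a_k$ for $k\le d$, with a unique vector $\gamma(z)$ of rational functions. By Cramer's rule, for each nonzero $M_J$, the product $M_J\gamma_i$ is a homogeneous polynomial of the same degree as $M_J$. The reduced denominator of $\gamma_i$ thus divides every $M_J$, so it is constant. Therefore $\gamma_i$ is a polynomial that is homogeneous of degree zero, that is, a constant. This proves the claim.

A linear map on a finite-dimensional space is bounded below modulo its kernel. By (S2), there is thus $\gamma\in\mathbb R^K$ such that all coefficients of $b_k-\gamma^\top a_k$, $k\le d$, are at most $C\varepsilon$ in absolute value. Put $e=\tau-\gamma^\top G$. Then $\theta_{\exp}(e)=0$, and replacing $\tau$ by $e$ leaves every $\mathcal D_I$ unchanged. From here on, $b_k$ refers to $e$.

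*Step 4: higher degrees.* Fix $J\subset\{0,\dots,d\}$ and a closed cube $U'\subset U$ with nonempty interior on which $|M_J|\ge c$. For $k>d$,
$$\mathcal D_{J\cup\{k\}}=\pm M_Jb_k+\sum_{j\in J}\pm M_{(J\cup\{k\})\setminus\{j\}}\,b_j.$$
By (S2) and Step 3, $|b_k|\le C^{k+1}\varepsilon$ on $U'$.

A polynomial of degree $k$ that is bounded by one on a fixed cube has coefficients at most $C^{k+1}$, by Lagrange interpolation on a regular grid. The coefficient of $z^\sigma$ in $b_k$ is $(k!/\sigma!)E(eG^\sigma)$, and $k!/\sigma!\ge1$. The lemma follows. ∎

### S2.3 Completion of the proof

If $\tau$ is linear, (1) gives $\theta_\rho=\tau_0$ for every $\rho$. If $D_\kappa(\tau)=0$, Lemma S3 makes $e$ orthogonal to all polynomials in $G$. These include all polynomials in $X$, so $e=0$. This proves (i).

For (ii), take a polynomial in $X$ of degree at most $k$ and unit norm. Expand it in monomials of $X-E_QX$. Since $f$ is bounded below, its coefficients have absolute sum at most $C^k$. Lemma S3 then gives $\|\Pi_ke\|\le C^kD_\kappa(\tau)$.

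Since $E(r\ell)=E(w_{\exp}\ell)$ and $\theta_{\exp}(e)=0$, we have
$$\tau_0-\theta_{\exp}(\tau)=E(re)=E(r\,\Pi_ke)+E\{(r-\Pi_kr)(e-\Pi_ke)\}.$$
For $k\ge d_g$, $e-\Pi_ke=\tau-\Pi_k\tau$. The Cauchy–Schwarz inequality gives (2). ∎

## S3 Proof of Theorem 3

### S3.1 Genericity

Let $V$ be the space of linear functionals on complex polynomials in $x$ of degree at most $2Kd_g$. The moments of $P$ define a point of $V$.

Take $u=N_0+N^\top g\ne0$ and $v=z^\top g$ with $z\ne0$. Since $v$ is not constant, the $2K$ polynomials $uv^k$, $0\le k<2K$, are linearly independent. The functionals that annihilate them form a subspace of codimension $2K$.

Up to scaling, the pair $(u,z)$ ranges over $\mathbb P^K\times\mathbb P^{K-1}$, which has dimension $2K-1$. The union of these subspaces is the projection of a closed incidence set of dimension $\dim V-1$ along a projective variety. It is therefore a proper algebraic cone in $V$. Choose a nonzero homogeneous polynomial that vanishes on this cone. By homogeneity, it does not vanish identically on the real functionals of total mass one.

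Suppose that this polynomial is nonzero at $P$. If $\operatorname{rank}\mathcal A(z)<K$ for some $z\ne0$, a left null vector $N$ gives $u=N^\top(g-\mu)$ with $E(uv^k)=0$ for all $k$, a contradiction. So the rank is $K$ for all $z\ne0$. At $z=0$ it is one, because $EG\ne0$. Assumption 3 follows. ∎

### S3.2 Independent covariates

Theorem 2 gives (a)⇒(b).

*(c)⇒(a).* The function $\Phi_j(s)=Ee^{sG_j}$ is entire and of exponential type. It has a zero, since otherwise Hadamard's theorem would make $X_j$ degenerate. Thus $\Lambda_j'=\Phi_j'/\Phi_j$ is meromorphic and has at least one pole. By independence,
$$\sum_k\frac{s^k}{k!}a_k(z)=\Big\{\prod_i\Phi_i(sz_i)\Big\}\big(\Lambda_j'(sz_j)\big)_{j\le K}.$$
So $\operatorname{rank}\mathcal A(z)$ is the dimension of the span of the functions $s\mapsto\Lambda_j'(sz_j)$.

Let $\Gamma$ be the countable multiplicative group generated by the zeros of all the $\Phi_j$. Partition the indices with $z_j\ne0$ into classes, putting $i$ and $j$ together when $z_i/z_j\in\Gamma$. Let $u$ be the number of classes. Then $z$ lies in one of countably many linear subspaces of dimension $u$.

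Functions from different classes have disjoint, nonempty sets of poles. Choose one representative from each class. No nontrivial combination of these $u$ functions is free of poles, so they are linearly independent. If $u<K$, one of two cases gives a further independent function.

- If some $z_j=0$, the corresponding function is the constant $EG_j$, which is nonzero by (c).
- Otherwise, some class contains an index $i$ other than its representative $j$. Suppose that $\Lambda_i'(sz_i)$ is a combination of the representatives. Comparing poles gives $\Lambda_i'(cs)=a\Lambda_j'(s)$ with $c=z_i/z_j$. Evaluating this identity and its derivative at zero gives $EG_i=aEG_j$ and $c\operatorname{var}(G_i)=a\operatorname{var}(G_j)$. Hence $a$ and $c$ are real and $ac>0$. Integration gives (3) with $t=ac$, contrary to (c).

Thus $\operatorname{rank}\mathcal A(z)\ge\min(K,u+1)$. For $\nu<K$, the algebraic set $\{\operatorname{rank}\mathcal A\le\nu\}$ is covered by countably many subspaces of dimension less than $\nu$. This proves (a).

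*(b)⇒(c).* Suppose that $X_j$ is not shifted. For any link, solve (1) with $G_j$ omitted. The resulting weight is independent of $X_j$, so it also balances $G_j$. By uniqueness it equals $w_\rho$. Hence $\tau=X_j^2$ has $\theta_\rho=EX_j^2$ for every $\rho$.

Suppose instead that (3) holds. Put $S=cG_i+G_j$ and $W=cG_i-tG_j$. Differentiating (3) gives $E(We^{sS})=0$ for all real $s$. Hence $W$ has conditional mean zero given $S$ and the remaining covariates.

Solve (1) with $(G_i,G_j)$ replaced by $S$. The resulting weight balances both $S$ and $W$. Since $t>0$, it therefore balances $G_i$ and $G_j$, and so it equals $w_\rho$. The quadratic function $\tau=SW$ then has $\theta_\rho=0$ for every $\rho$.

In either case, let $\ell$ be the $L_2(P)$ projection of $\tau$ onto the linear functions, and put $r=w_{\exp}+s(\tau-\ell)$ with small $s>0$. This $r$ is smooth and positive, and it satisfies $Er=1$ and $E(rg)=\mu$. Moreover, $\tau_0-\theta_\rho=s\|\tau-\ell\|^2>0$ for every $\rho$. ∎

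## S4 Proof of Theorem 4

### S4.1 Upper bound

By Jackson's theorem, $\|\tau-\Pi_k\tau\|\le Ck^{-\alpha}$ and $\|r-\Pi_kr\|\le Ck^{-\beta}$. Apply (2) with $k=\lfloor\log(1/\varepsilon)/(2\log C)\rfloor$, where $C>1$ is the constant in (2). The first term is then $O(\sqrt\varepsilon)$, and the second has the stated order. ∎

### S4.2 Lower bound

Call a link *relevant* if it belongs to $\mathcal R_\kappa$ with $\kappa$ small or, when $g(X)=X$, to $\mathcal R$. No link has slope zero, by Assumption 2(iii).

*Step 1: a direction that no objective sees.* We find a ball $\mathbb B$ on which $f$ is $\alpha$-Hölder, a unit vector $v$ and a constant $C_1$ with the following property. For the slope $z$ of every relevant link, there is a vector field $y$ on $\mathbb B$ such that
$$y^\top\nabla(z^\top g)=0,\qquad y^\top v=1,\qquad|\partial^\sigma y_j|\le C_1^{|\sigma|+1}|\sigma|!\quad\text{for all }\sigma,j. \tag{S3}$$

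First let $\kappa$ be small. The polynomial $z_{\exp}^\top g$ is not constant. After relabeling the covariates, its first partial derivative is nonzero at some point $x_0$ of the ball where $f$ is Hölder. By Lemma S1, $|\partial_1(z^\top g)|\ge c$ on a fixed complex neighborhood of $x_0$, for all relevant slopes. Take $v=(0,1,0,\dots,0)^\top$ and
$$y=\big(-\partial_2(z^\top g)/\partial_1(z^\top g),\,1,\,0,\dots,0\big)^\top.$$
Cauchy's estimates give (S3) on a small ball around $x_0$.

Now let $g(X)=X$ and $\rho\in\mathcal R$. Put $\bar z=z/|z|$, $S=\bar z^\top(X-EX)$ and $\Delta=\mu-EX$. Write $w_\rho=\tilde w(S)$ with $\tilde w$ increasing, and let $W=|\tilde w(S)-\tilde w(0)|$. Since
$$\Delta=E[\{\tilde w(S)-\tilde w(0)\}(X-EX)],$$
we have $|\Delta|\le\sqrt p\,EW$ and $\bar z^\top\Delta=E(W|S|)$.

On each of the events $S>0$ and $S<0$, $W$ increases with $|S|$. Applying Chebyshev's association inequality on each event gives $E(W|S|)\ge\frac12E|S|\,EW$. By compactness, $E|S|$ is bounded below over unit vectors $\bar z$. Hence $\bar z^\top\Delta\ge c|\Delta|$.

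Choose a unit vector $v\perp\Delta$, which is possible because $p\ge2$. Then $1-(\bar z^\top v)^2\ge c^2$, and the constant field
$$y=\frac{v-(\bar z^\top v)\bar z}{1-(\bar z^\top v)^2}$$
satisfies (S3).

*Step 2: an oscillation nearly orthogonal to all the weights.* Let $\mathbb B'$ be the concentric ball of half the radius. There are functions $\chi_k\in C_c^\infty(\mathbb B)$ with $0\le\chi_k\le1$, $\chi_k=1$ on $\mathbb B'$, and
$$|\partial^\sigma\chi_k|\le(C_2k)^{|\sigma|}\qquad(|\sigma|\le k).$$
They are obtained by convolving an indicator with $k$ mollifiers of width $c/k$ (Hörmander, 1990, Theorem 1.4.2). We may assume $C_2\ge2C_1$. Put $N=C_2k$ and $Tu=-\sum_j\partial_j(y_ju)$.

Suppose $|\partial^\sigma u|\le RN^{|\sigma|}$ for $|\sigma|\le l$, where $l\le k$. Leibniz's rule and (S3) give, for the same $\sigma$,
$$|\partial^\sigma(y_ju)|\le C_1RN^{|\sigma|}\sum_{i\ge0}(kC_1/N)^i\le2C_1RN^{|\sigma|}.$$
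So $Tu$ satisfies the same hypothesis with $l-1$ in place of $l$ and $2pC_1NR$ in place of $R$. By induction, $|T^k\chi_k|\le(C_3k)^k$.

Since $y^\top\nabla w_\rho=0$ and $y^\top v=1$, integration by parts gives, for $u\in C_c^\infty(\mathbb B)$ and $\xi>0$,
$$\int w_\rho\,u\,e^{\mathrm i\xi v^\top x}dx=(\mathrm i\xi)^{-1}\int w_\rho\,(Tu)\,e^{\mathrm i\xi v^\top x}dx.$$
Take $\xi=Mk$ with a constant $M\ge eC_3$, and put $\psi_k=\chi_k\cos(\xi v^\top x)$. Apply the identity $k$ times, and use $\int w_\rho\,dx\le1/\inf f$. This gives
$$\Big|\int w_\rho\psi_k\,dx\Big|\le Ce^{-k}\quad\text{for every relevant }\rho. \tag{S4}$$

*Step 3: the CATE and the sampling score.* Let $\ell_k$ be the $L_2(P)$ projection of $\psi_k$ onto the linear functions. Its coefficients are bounded, uniformly in $k$ and $M$. Define
$$\tau_k=c_1k^{-\alpha}\psi_k/f,\qquad r_k=w_{\exp}+c_1k^{-\beta}(\psi_k-\ell_k).$$
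Then $Er_k=1$ and $E(r_kg)=\mu$. By (S4), the spread of $\tau_k$ over the relevant links is at most $Ce^{-k}$. The bias satisfies
$$E(r_k\tau_k)-\theta_{\exp}(\tau_k)=c_1^2k^{-(\alpha+\beta)}\Big(\int\psi_k^2\,dx-\int\ell_k\psi_k\,dx\Big).$$

For large $k$, the first integral is at least $|\mathbb B'|/4$. One integration by parts in the direction $v$ bounds the second by $C/M$, with $C$ independent of $M$. Fix $M$ so that $C/M\le|\mathbb B'|/8$.

Derivatives of $\psi_k$ of any fixed order $j$ are $O(k^j)$. By interpolation, $k^{-\alpha}\psi_k$ and $k^{-\beta}\psi_k$ have bounded Hölder norms of orders $\alpha$ and $\beta$. For small $c_1$, it follows that $\tau_k\in H^\alpha(B)$, $r_k\in H^\beta(B)$ and $r_k\ge1/B$.

Finally, take $k=\lceil\log(C/\varepsilon)\rceil$. The spread is then at most $\varepsilon$, and the bias is at least $c\{\log(1/\varepsilon)\}^{-(\alpha+\beta)}$. ∎
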